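# The Exact Minimax Error of PDE-Constrained Control with a Learned Solution Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned solution operator can replace the PDE solver in an optimal control problem. For a linear PDE with target $u_d$, penalty parameter $\alpha$ and surrogate error $\epsilon$, Hwang et al. bounded the control error by $C\alpha^{-1}(1+\alpha^{-1/2})\|u_d\|\epsilon$. Their proof needs a linear surrogate, and the bound fails for nonlinear ones. We determine the smallest error that any method can guarantee from an arbitrary surrogate. For $2\epsilon^2\le\alpha$ and an infinite-dimensional control space, it is exactly $\sqrt2\,\epsilon\|u_d\|/(\alpha+2\epsilon^2)$. If the solution operator is self-adjoint, or its adjoint is also learned, it is exactly $\epsilon\|u_d\|/(\alpha+\epsilon^2)$. Both upper bounds allow convex control constraints. The two cases differ greatly in cost. Over operators with the smoothing property of a planar elliptic equation, an error $O(\epsilon)$ takes $O(\log(1/\epsilon))$ surrogate evaluations with a learned adjoint and $\exp(\Theta(1/\epsilon))$ without one.

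## Introduction

Controlling a heat source, a flow or a vibrating structure leads to an optimization problem constrained by a partial differential equation (PDE). Classical algorithms solve the PDE and its adjoint at every iteration. Operator learning moves this work offline.

Hwang et al. (2021) organize the computation in two phases. Phase 1 trains a surrogate $S_h$ for the solution operator $S$. Phase 2 minimizes the objective with $S_h$ in place of $S$. For the Poisson equation, their proposition compares the resulting control $m_h^*$ with the optimal control $m^*$. It states that if $S_h$ is Lipschitz and within $\epsilon$ of $S$ on the unit ball, then

$$\|m^*-m_h^*\|<C\alpha^{-1}(1+\alpha^{-1/2})\|u_d\|\,\epsilon. \tag{1}$$

The proof takes the adjoint of $S_h$, so it covers linear surrogates only. This restriction matters, since one tanh neuron can raise the error to order $\sqrt\epsilon$ (Proposition 1). Later analyses of nonlinear surrogates obtain linear bounds from additional information, such as accurate derivatives or solves of the true adjoint equation.

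We keep the accuracy hypothesis of (1) and ask for the best possible Phase 2. The paper makes four contributions.

**Exact error.** We compute the minimax control error for every $\alpha$, $\epsilon$, target and dimension. It is at most $\sqrt2\,\epsilon\|u_d\|/\alpha$. This removes the factor $1+\alpha^{-1/2}$ and the unspecified constant from (1).

**Weaker hypotheses.** The surrogate may be nonlinear or even discontinuous. Convex control constraints and sparsity penalties do not change the bounds.

**An explicit algorithm.** For self-adjoint problems, including the Poisson equation, an iteration that uses only forward passes comes arbitrarily close to the optimal constant when $\epsilon/\sqrt\alpha$ is small. Its number of passes does not depend on the mesh.

**The cost of a missing adjoint.** For general problems we determine, up to absolute constants, the best error attainable with $N$ evaluations of the surrogate. A mesh-independent constant requires exponentially many evaluations, even with backpropagation.

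## Related work

**Error bounds for learned surrogates.** Dong, Hintermüller, and Papafitsoros (2020) bound the control error by the value and derivative errors of the surrogate when $\alpha$ is large. They also obtain a linear bound from the value error alone when the optimal residual vanishes. Yao et al. (2025) explain how inaccurate derivatives create spurious minimizers, and bound the optimization error by value and Jacobian errors. Lundqvist, Hyvönen, and Oliveira (2026) remove the Jacobian error with a true adjoint solve at each step. Halilovic and Heinzel (2026) certify controls through state and sensitivity residuals. These works include nonlinear PDEs, which we do not treat, but they do not identify the best attainable error.

**Perturbed operators and optimal recovery.** For a linear surrogate without constraints, the order $\epsilon/\alpha$ follows from standard resolvent estimates in regularization theory (see Hämarik et al. 2018), and we do not claim it as new. Returning the centre of all answers consistent with the data is the basic principle of optimal recovery (Micchelli and Rivlin 1977).

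The closest result to our main theorem is due to Filmus, Moran, and Nesterova (2026). They show that the optimal error for recovering a point of $\mathbb R^n$ from arbitrarily many $\epsilon$-accurate linear queries is $\sqrt{2n/(n+1)}\,\epsilon$, with the constant of Jung (1901). They also show that approaching this value takes exponentially many queries. Our problem reduces to theirs for scalar states, no constraints and $\epsilon\to0$. In general our unknown is an operator, and the control depends on it nonlinearly and nonsmoothly. The new tool is a variance inequality for this dependence, which is exact at every $\epsilon$.

**Computing with and without the adjoint.** We write the optimality system as a monotone operator plus a skew one (Briceño-Arias and Combettes 2011), rescaled by $\sqrt\alpha$ as in Gaspoz et al. (2020). Song, Yuan, and Yue (2023) insert learned state and adjoint solvers into a primal-dual method and test this variant numerically. Our algorithm applies their idea to the extragradient method of Korpelevich (1976), and our contribution is its error bound.

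Boullé et al. (2024) and Halikias, Hochstenbach, and Townsend (2026) study exact forward queries without the adjoint. In that model $n$ queries determine an operator on $\mathbb R^n$, so the exponential cost found here comes from the surrogate error. Our proof hides a direction behind that error, as in Risteski and Li (2016). It uses the polytope estimates of Bárány and Füredi (1988), Carl and Pajor (1988) and Gluskin (1989).

## Methodology

Let $M$ and $U$ be nonzero real Hilbert spaces, and fix $u_d\in U$ and $\alpha,\epsilon>0$. Let $R:M\to[0,\infty]$ be convex and lower semicontinuous with $R(0)=0$. For a bounded linear operator $A:M\to U$, let $m_A$ be the unique minimizer of

$$J_A(m)=\tfrac12\|Am-u_d\|^2+\tfrac\alpha2\|m\|^2+R(m). \tag{2}$$

For example, $R$ may be an $L^1$ penalty or the indicator function of a closed convex set $M_{ad}\ni0$. The true solution operator $S$ is bounded and linear, with adjoint $S^\dagger$. We write $m^*=m_S$ and $J^*=J_S(m^*)$. Comparison with $m=0$ gives $\sqrt{2J^*}\le\|u_d\|$.

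The setting of (1) is the special case $M=U=L^2(\Omega)$ and $R=0$, where $u=Sm$ solves $-\Delta u=m$ with zero boundary values. This operator is self-adjoint. Like (1), our results concern the objective without the reconstruction regularizer that Hwang et al. use in their computations.

### Phase 1: Assumptions on the surrogate

A surrogate is any map $S_h:M\to U$ with

$$\|S_h(m)-Sm\|\le\epsilon\qquad\text{for }\|m\|\le1. \tag{H}$$

An adjoint surrogate is any map $T_h:U\to M$ with

$$\|T_h(q)-S^\dagger q\|\le\epsilon\qquad\text{for }\|q\|\le1. \tag{H$^\dagger$}$$

If $S$ is self-adjoint, then $T_h=S_h$ satisfies (H$^\dagger$), and no further training is needed.

### Phase 2: Selecting a control

A *rule* produces a control from $u_d,\alpha,R,\epsilon$ and the available surrogates, without access to $S$.

Let $\mathcal V$ be the set of bounded linear operators that satisfy (H) in place of $S$, and also (H$^\dagger$) if $T_h$ is given. The *centre rule* returns the centre $\hat m$ of the smallest closed ball containing $\{m_A:A\in\mathcal V\}$. Projection onto a closed convex set does not increase distances to its points, so $\hat m$ respects the constraint $M_{ad}$.

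### Exact passage from surrogate error to control error

Define

$$\Phi(\delta)=\max_{0\le s\le\delta}\frac{s}{\alpha+s^2}=\begin{cases}\delta/(\alpha+\delta^2),&\delta\le\sqrt\alpha,\\ 1/(2\sqrt\alpha),&\delta\ge\sqrt\alpha.\end{cases}$$

Set $\kappa=\sqrt{2n/(n+1)}$ if $\dim M=n<\infty$, and $\kappa=\sqrt2$ otherwise.

**Theorem 1.**

*(a) Under (H), the centre rule satisfies*
$$\|\hat m-m^*\|\le\Phi(\kappa\epsilon)\|u_d\|\le\sqrt2\,\epsilon\|u_d\|/\alpha .$$

*(b) Under (H) and (H$^\dagger$), it satisfies*
$$\|\hat m-m^*\|\le\Phi(\epsilon)\|u_d\|\le\epsilon\|u_d\|/\alpha .$$

*(c) If $S_h$ is linear and satisfies (H), the surrogate minimizer $m_h^*=m_{S_h}$ satisfies*
$$\|m_h^*-m^*\|\le2\Phi(\epsilon/2)\|u_d\|\le\epsilon\|u_d\|/\alpha .$$

*The errors are also at most $2\epsilon\sqrt{2J^*}/\alpha$ in (a) and (b), and $\epsilon\sqrt{2J^*}/\alpha$ in (c).*

*For $R=0$ and all $u_d,\alpha,\epsilon$, the three bounds involving $\Phi$ are exact. In (a) and (b), no deterministic or randomized rule has a smaller worst-case expected error over all $S$ and all admissible surrogates. In (b) this remains true over self-adjoint $S$ when $M=U$. In (c), equality is attained.*

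We outline the argument. The squared radius of the smallest ball around a set is the supremum of the variances of distributions on that set. We therefore treat $A\in\mathcal V$ as random, and put

$$z_A=(\sqrt\alpha\,m_A,\;u_d-Am_A),\qquad K_A(x,p)=\alpha^{-1/2}(-A^\dagger p,\;Ax). \tag{3}$$

The optimality conditions and the skewness of $K_A$ give

$$\operatorname{Var}(z_A)\le\operatorname{Var}(K_A\bar z),\qquad \bar z=\mathbb Ez_A .$$

The right side applies the random operator to one fixed vector, so the accuracy hypotheses control it directly. Moreover, every $z_A$ lies in one ball whose boundary passes through the origin. Together these facts produce $\Phi$. Appendix A contains the proof.

The theorem also gives the exact error under a mean-square hypothesis, which is closer to what training minimizes.

**Corollary 1.** *Let $\dim M<\infty$, and let $\mu$ be a known distribution whose second-moment matrix has least eigenvalue $\lambda>0$. Replace (H) by $\int\|S_h(m)-Sm\|^2d\mu\le\epsilon^2$, with $S_h\in L^2(\mu;U)$. Then some rule has error at most $\Phi(\epsilon/\sqrt\lambda)\|u_d\|$. For $R=0$, no rule has a smaller worst-case error.*

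### Application to self-adjoint PDEs and learned adjoints

The centre rule is not a practical algorithm, but under (H$^\dagger$) a simple iteration nearly matches it. Put $S_h^\circ(x)=\|x\|S_h(x/\|x\|)$ and $S_h^\circ(0)=0$, and define $T_h^\circ$ in the same way. Let

$$K_h(x,p)=\alpha^{-1/2}\big(-T_h^\circ(p),\,S_h^\circ(x)\big),$$

$$g(x,p)=\tfrac12\|x\|^2+\tfrac12\|p-u_d\|^2+R(x/\sqrt\alpha).$$

For a step size $\tau$, let $P(y)$ be the minimizer of $\tau g(z)+\frac12\|z-y\|^2$. When $R$ is the indicator of $M_{ad}$, this is

$$P(x,p)=\Big(\operatorname{proj}_{\sqrt\alpha M_{ad}}\frac{x}{1+\tau},\ \frac{p+\tau u_d}{1+\tau}\Big).$$

Starting from $z^0=0$, iterate

$$w^k=P\big(z^k-\tau K_h(z^k)\big),\qquad z^{k+1}=P\big(z^k-\tau K_h(w^k)\big). \tag{4}$$

Write $z^k=(\sqrt\alpha\,m^k,p^k)$. Each step takes four forward passes and no derivatives.

**Theorem 2.** *Assume (H), (H$^\dagger$) and $\|S\|\le L$. Let $0<\theta\le1/10$, $\epsilon\le\theta\sqrt\alpha$ and $\tau=\theta\min\{1,\sqrt\alpha/L\}$. Then for all $k\ge0$,*

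$$\|m^k-m^*\|\le\Big((1+8\theta)\frac\epsilon\alpha+\frac{e^{-\tau k/2}}{\sqrt\alpha}\Big)\sqrt{2J^*}.$$

Once $k\ge\frac2\tau\log\frac{\sqrt\alpha}{\theta\epsilon}$, the error is at most $(1+9\theta)\epsilon\sqrt{2J^*}/\alpha$. This is at most $(1+9\theta)(1+\theta^2)$ times the minimax value in Theorem 1(b). The proof, in Appendix B, shows that one step contracts by about $1-\tau$ and adds a relative error of about $\tau\epsilon/\sqrt\alpha$.

### Application to PDEs without an adjoint surrogate

We now allow $N\ge1$ adaptive queries to $S_h$ and no other access to it. A query at any $m\in M$ returns $S_h(m)$ and all derivatives that exist there.

Solution operators usually damp high frequencies, and we let the rule use this fact. Let $(\varphi_n)_{n\ge1}$ be an orthonormal basis of $M$. Let $\Pi_n$ be the orthogonal projection onto $M_n=\operatorname{span}(\varphi_1,\dots,\varphi_n)$, with $\Pi_0=0$. For a known sequence $a_1\ge a_2\ge\dots\ge0$, put

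$$\mathcal S_a=\{S:\ \|S(I-\Pi_{n-1})\|\le a_n\text{ for all }n\ge1\}.$$

Define

$$\delta_N=\sup_{n\ge1}\min\{a_n,\epsilon\Lambda_n\},\qquad \Lambda_n=\begin{cases}1+\sqrt{n/\log(4N/n)},&n\le N,\\ \infty,&n>N.\end{cases}$$

Define $\delta_N'\le\delta_N$ in the same way from $\Lambda_n'=1+\sqrt{n/\log(4N)}$.

**Theorem 3.** *Some deterministic rule uses at most $N$ values of $S_h$ and has error at most $11\,\Phi(\delta_N)\|u_d\|$ whenever $S\in\mathcal S_a$ and (H) holds.*

*For $R=0$, every deterministic rule with $N$ queries has worst-case error at least $\frac17\Phi(\delta_N)\|u_d\|$ over this class. Every randomized rule with $N$ queries has worst-case expected error at least $\frac1{14}\Phi(\delta_N')\|u_d\|$. Both lower bounds hold with Lipschitz surrogates.*

The upper bound fits a linear operator to well-spread queries. The lower bound uses a surrogate that vanishes near every queried point. Appendix C gives the details.

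A mesh with $n$ unknowns and no known smoothing corresponds to $a_1=\dots=a_n\ge\sqrt\alpha$ and $a_{n+1}=0$. Note that $\Phi(\delta)\ge\min\{\delta,\sqrt\alpha\}/(2\alpha)$. Hence a deterministic guarantee $C\epsilon\|u_d\|/\alpha$ with $\epsilon<\sqrt\alpha/(14C)$ forces $\Lambda_n\le14C$, and so

$$N\ge\tfrac n4\exp\big(n/(14C)^2\big).$$

With polynomial smoothing, the cost is exponential in a power of $1/\epsilon$ instead.

**Corollary 2.** *Let $a_n=cn^{-\beta}$ with $c,\beta>0$. If $\epsilon\le1/2$ and $N\ge\epsilon^{-4}$, then, with constants depending only on $c$ and $\beta$,*

$$\delta_N\asymp\delta_N'\asymp\epsilon+(\epsilon^2/\log N)^{\beta/(2\beta+1)}.$$

## Examples

We examine the bounds analytically on $\Omega=(0,1)^2$ with $R=0$. Let $\varphi_j$ be the orthonormal Dirichlet eigenfunctions of the Laplacian. In the first two examples $S$ is the Poisson operator, so $S\varphi_j=\sigma_j\varphi_j$ with $\sigma_1=1/(2\pi^2)$ and $\sigma_j\downarrow0$. The propositions are proved in Appendix D.

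**Poisson equation with a nonlinear surrogate.** Direct minimization of the surrogate objective cannot achieve Theorem 1(a) or (b). We give an explicit instance of the effect described by Yao et al. (2025). It includes the target $u_d=\varphi_1/(4\pi^2)$ used by Hwang et al.

**Proposition 1.** *Let $u_d=D\varphi_1$ and $0<\epsilon\le D/2$. Fix $j\ge2$ with $\sigma_j^2\le\alpha$, and set*

$$S_h(m)=Sm+\epsilon\tanh\big(\omega(m,\varphi_j)\big)\varphi_1,\qquad\omega=2\sqrt{\frac{\alpha+\sigma_1^2}{\epsilon D}}.$$

*The surrogate objective has a minimizer, and each of its stationary points $m$ satisfies*

$$\|m-m^*\|\ge\frac14\sqrt{\frac{\epsilon D}{\alpha+\sigma_1^2}}.$$

This surrogate satisfies (H) with strict inequality, and its Lipschitz constant stays bounded as $\epsilon\to0$. Thus (1) is false for general Lipschitz surrogates. For the same surrogate, iteration (4) reaches error $O(\epsilon)$.

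**Poisson equation with an arbitrary target.** The value in Theorem 1(b) is already forced by rank-one perturbations of the Poisson operator. Take $u_d=\varphi_j$ and $s=\min\{\epsilon,\sqrt\alpha\}$. The surrogate $S_h=S$ is consistent with both operators $S\pm s(\varphi_j,\cdot)\varphi_j$. Their optimal controls are

$$\frac{\sigma_j\pm s}{\alpha+(\sigma_j\pm s)^2}\,\varphi_j,$$

and half the distance between them tends to $\Phi(\epsilon)$ as $j\to\infty$. The bounds involving $J^*$ have the right order for each individual target.

**Proposition 2.** *Let $\alpha\le\sigma_1^2$ and $\epsilon\le\sqrt\alpha/10$. For every $u_d$ there is a self-adjoint $E$ of rank at most two, with $\|E\|\le\epsilon$, such that*

$$\|m_{S+E}-m^*\|\ge\frac{\epsilon\sqrt{2J^*}}{10\,\alpha}.$$

In the experiment of Hwang et al., $\alpha=10^{-6}$ and $2J^*=\alpha\|u_d\|^2/(\alpha+\sigma_1^2)$. There $\epsilon\sqrt{2J^*}/\alpha<2\cdot10^4\,\epsilon\|u_d\|$, while the right side of (1) is about $10^9\,C\epsilon\|u_d\|$.

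**Convection-diffusion equation.** Let $u=Sm$ solve $-\Delta u+\mathbf b\cdot\nabla u=m$ with zero boundary values, where $\mathbf b$ is bounded and divergence-free. The energy estimate for the adjoint equation gives $\|\Delta S^\dagger q\|\le C\|q\|$. Since $\sigma_n\asymp1/n$, it follows that $S\in\mathcal S_a$ with $a_n=c/n$.

Fix $\alpha$ and $u_d\neq0$. By Theorem 3 and Corollary 2, the best error over this class with $N\ge\epsilon^{-4}$ queries has order

$$\epsilon+\epsilon^{2/3}(\log N)^{-1/3},$$

with or without randomization. An error $O(\epsilon)$ therefore takes $\exp(\Theta(1/\epsilon))$ queries. If the adjoint is learned too, Theorem 2 needs only $O(\log(1/\epsilon))$.

## Conclusion

We determined exactly how accurately the optimal control of a linear PDE can be recovered from an $\epsilon$-accurate surrogate. A learned adjoint improves this accuracy by a factor of at most $\sqrt2$, but it reduces the number of evaluations from exponential to logarithmic. For self-adjoint problems, one network serves both purposes.

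The lower bounds apply to rules that know $S$ only through the surrogates and the stated operator class. A method that uses the form of the PDE may do better, and Theorem 3 does not cover methods that inspect the network weights. We leave the exact error for nonlinear state equations open.

## Appendix A. Exact passage from surrogate error to control error

For a random vector $X$, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The operator $K_A$ in (3) is skew-adjoint on $M\times U$, and $\|K_A-K_B\|=\|A-B\|/\sqrt\alpha$.

The optimality condition for (2) is $A^\dagger(u_d-Am_A)-\alpha m_A\in\partial R(m_A)$. In the notation (3) it reads

$$-K_Az_A\in\partial g(z_A). \tag{5}$$

Since $g$ is 1-strongly convex, any two operators satisfy

$$\|z_A-z_B\|^2\le-(K_Az_A-K_Bz_B,\;z_A-z_B). \tag{6}$$

By skewness of $K_B$, the right side equals $-((K_A-K_B)z_A,z_A-z_B)$. Also $\|z_S\|^2\le2J^*$, because $R\ge0$. Therefore

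$$\|z_B-z_S\|\le\frac{\|B-S\|}{\sqrt\alpha}\|z_S\|,\qquad\|m_B-m^*\|\le\frac{\|B-S\|}{\alpha}\sqrt{2J^*}. \tag{7}$$

**Lemma 1.** *Let $A$ be a random operator with finitely many values, and suppose that $\operatorname{Var}(K_Ay)\le\delta^2\|y\|^2/\alpha$ for every $y\in M\times U$. Then $\operatorname{Var}(m_A)\le\Phi(\delta)^2\|u_d\|^2$.*

*Proof.* Put $\bar z=\mathbb Ez_A$ and $V=\operatorname{Var}z_A$. We may assume $V>0$. Take expectations in (6), with $B$ an independent copy of $A$. This gives

$$V\le-\mathbb E(K_Az_A,z_A-\bar z)=-\mathbb E(K_A\bar z,z_A-\bar z),$$

where the equality is skewness applied to $z_A-\bar z$. Since $z_A-\bar z$ has mean zero, we may subtract from $K_A\bar z$ its mean. The Cauchy–Schwarz inequality then yields $V\le\operatorname{Var}(K_A\bar z)$. Hence $\bar z\ne0$, and

$$V=s^2\|\bar z\|^2/\alpha\quad\text{for some }s\in(0,\delta].$$

Next let $p_A=u_d-Am_A$. Since $A^\dagger p_A-\alpha m_A\in\partial R(m_A)$, we have

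$$(A^\dagger p_A-\alpha m_A,m_A)\ge R(m_A)-R(0)\ge0.$$

Substituting $Am_A=u_d-p_A$ gives $\|z_A\|^2\le(p_A,u_d)$. Taking expectations,

$$\|\bar z\|^2(1+s^2/\alpha)=\|\bar z\|^2+V\le\|\bar z\|\|u_d\|.$$

Consequently,

$$\sqrt{\operatorname{Var}m_A}\le\sqrt{V/\alpha}=\frac{s\|\bar z\|}\alpha\le\frac{s\|u_d\|}{\alpha+s^2}\le\Phi(\delta)\|u_d\|.\qquad\square$$

The next lemma is the classical argument behind Jung's theorem.

**Lemma 2.** *Let $X$ be a nonempty bounded subset of a Hilbert space of dimension $n\le\infty$. Let $r^2$ be the supremum of the variances of finitely supported distributions on $X$ with at most $n+1$ atoms. Then there is a unique smallest closed ball containing $X$, and its radius is $r$.*

*Proof.* Since $\operatorname{Var}Y\le\mathbb E\|Y-c\|^2$ for all $c$, no ball of radius below $r$ contains $X$.

Let $F\subset X$ be finite, with smallest enclosing ball of centre $c$ and radius $\rho$. The point $c$ lies in the convex hull of the points of $F$ at distance $\rho$ from it. Otherwise a small move toward its projection onto that hull would reduce the radius. By Carathéodory's theorem, $c$ is the mean of a distribution on at most $n+1$ such points. This distribution has variance $\rho^2$, so $\rho\le r$.

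Thus the closed balls of radius $r$ centred at points of $X$ have the finite intersection property. They are weakly compact, so they have a common point. Uniqueness follows from the parallelogram law. $\square$

*Proof of Theorem 1, upper bounds.* The set $\mathcal V$ contains $S$ and has diameter at most $2\epsilon$. By (7), all its controls lie within $2\epsilon\sqrt{2J^*}/\alpha$ of $m^*$. The smallest enclosing ball has at most this radius and contains $m^*$. This proves the bound involving $J^*$ in (a) and (b). In (c), that bound is (7) itself.

For (a), let $A$ take values $A_i\in\mathcal V$ with probabilities $\lambda_i$, with the number of values restricted as in Lemma 2. Then $2(1-\sum\lambda_i^2)\le\kappa^2$, and so

$$\operatorname{Var}(K_Ay)=\frac12\sum_{i\ne j}\lambda_i\lambda_j\|(K_{A_i}-K_{A_j})y\|^2\le\frac{\kappa^2\epsilon^2}{\alpha}\|y\|^2.$$

Lemmas 1 and 2 give (a).

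For (b), every $A\in\mathcal V$ satisfies

$$\|K_Ay-K_h(y)\|\le\epsilon\|y\|/\sqrt\alpha\qquad\text{for all }y. \tag{8}$$

Hence $\operatorname{Var}(K_Ay)\le\epsilon^2\|y\|^2/\alpha$, and the same two lemmas apply.

For (c), let $A$ equal $S$ or $S_h$ with probability $1/2$ each. Lemma 1 applies with $\delta=\epsilon/2$, and $\operatorname{Var}m_A=\frac14\|m_h^*-m^*\|^2$. $\square$

*Proof of Theorem 1, exactness.* Let $R=0$ and $u_d\ne0$, and put $f=u_d/\|u_d\|$. For a unit vector $v\in M$, define

$$A_{s,v}m=s(v,m)f,\qquad\text{so that}\qquad m_{A_{s,v}}=\frac{s\|u_d\|}{\alpha+s^2}\,v. \tag{9}$$

If $v$ is a random unit vector with mean zero, then every fixed $c\in M$ satisfies

$$\mathbb E\|m_{A_{s,v}}-c\|\ge\mathbb E(m_{A_{s,v}}-c,v)=\frac{s\|u_d\|}{\alpha+s^2}. \tag{10}$$

By conditioning, this also holds for random $c$ independent of $v$.

For (a) with $\dim M=n<\infty$, let $v_0,\dots,v_n$ be unit vectors forming a regular simplex centred at zero. Their mutual distances equal $2/\kappa$. Set $s=\min\{\kappa\epsilon,\sqrt\alpha\}$ and

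$$S_h(m)=\frac s2\Big(\max_i(v_i,m)+\min_i(v_i,m)\Big)f.$$

This map is a Lipschitz ReLU network. For every $i$ it satisfies

$$\|S_h(m)-A_{s,v_i}m\|\le s\|m\|/\kappa\le\epsilon\|m\|.$$

A rule therefore receives the same input for all $n+1$ operators. By (10), its expected error on one of them is at least $\Phi(\kappa\epsilon)\|u_d\|$. If $\dim M=\infty$, use $n$-dimensional subspaces and let $n\to\infty$.

For (b), take $S_h=0$, $T_h=0$ and the operators $A_{s,\pm v}$ with $s=\min\{\epsilon,\sqrt\alpha\}$, and apply (10). When $M=U$, the choice $v=f$ makes both operators self-adjoint.

For (c), take $S=A_{s,v}$ and $S_h=-S$ with $s=\min\{\epsilon/2,\sqrt\alpha\}$. $\square$

*Proof of Corollary 1.* The linear maps form a closed subspace of $L^2(\mu;U)$ that contains $S$. Let $B$ be the orthogonal projection of $S_h$ onto it. Then

$$\lambda\|B-S\|^2\le\|B-S\|_{L^2(\mu;U)}^2\le\epsilon^2.$$

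Apply Theorem 1(b) to the surrogates $B$ and $B^\dagger$, with accuracy $\epsilon/\sqrt\lambda$. For the lower bound, let $v$ be a unit eigenvector for $\lambda$. Apply (10) to $S_h=0$ and $A_{s,\pm v}$ with $s=\min\{\epsilon/\sqrt\lambda,\sqrt\alpha\}$. $\square$

## Appendix B. Details of the iteration

*Proof of Theorem 2.* Write $K=K_S$, $z^*=z_S$, $Z=\|z^*\|$ and $\eta=\epsilon/\sqrt\alpha$. Each of $\tau$, $\tau\|K\|$ and $\eta$ is at most $\theta$. The map $P$ is $(1+\tau)^{-1}$-Lipschitz, and (5) gives $z^*=P(z^*-\tau Kz^*)$. Fix an iterate $z$ and let $d=\|z-z^*\|$.

We first analyze the exact step

$$w'=P(z-\tau Kz),\qquad z'=P(z-\tau Kw').$$

The function $\tau g$ has the subgradient $z-\tau Kw'-z'$ at $z'$, the subgradient $z-\tau Kz-w'$ at $w'$, and the subgradient $-\tau Kz^*$ at $z^*$. Write the three strong convexity inequalities with test points $z^*$, $z'$ and $w'$, respectively, and add them. The values of $g$ cancel. Using $(K(w'-z^*),w'-z^*)=0$, we obtain

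$$\begin{aligned}d^2\ge{}&(1+\tau)\|z'-z^*\|^2+\tau\|w'-z^*\|^2\\&+(1+\tau)\|z'-w'\|^2+\|z-w'\|^2-2\tau(K(z-w'),z'-w').\end{aligned}$$

The second line is at least $(1-\theta^2)\|z'-w'\|^2\ge\frac12\|z'-w'\|^2$. By the triangle and Cauchy–Schwarz inequalities,

$$\tau\|w'-z^*\|^2+\tfrac12\|z'-w'\|^2\ge\frac{\tau}{1+2\tau}\|z'-z^*\|^2.$$

Hence $d^2\ge(1+2\tau-2\tau^2)\|z'-z^*\|^2$. Put $\nu=\tau(1-2\theta)$. Since $\tau\le\theta$, we have $(1+\nu)^2\le1+2\tau-3\tau^2$, and so

$$(1+\nu)\|z'-z^*\|\le d. \tag{11}$$

Now let $w$ and $z^+$ be the points that (4) produces from $z$, and put $Y=Z+d\ge\|z\|$. By (8), $\|w-w'\|\le\tau\eta Y$. Also $\|w'-z^*\|\le(1+\theta)d$, so $\|w\|\le(1+\theta+\theta^2)Y$. Therefore

$$(1+\tau)\|z^+-z'\|\le\tau\big(\eta\|w\|+\|K\|\|w-w'\|\big)\le\tau\eta(1+\theta)^2Y. \tag{12}$$

Set $\gamma=\eta(1+\theta)^2/(1-2\theta)<0.16$ and $d_k=\|z^k-z^*\|$. Since $\nu\le\tau$, (11) and (12) give

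$$(1+\nu)d_{k+1}\le d_k+\nu\gamma(Z+d_k).$$

As $d_0=Z$, induction yields

$$d_k\le\Big(q^k+\frac\gamma{1-\gamma}\Big)Z,\qquad q=1-\frac{\nu(1-\gamma)}{1+\nu}\le1-\frac\tau2.$$

Finally, for $\theta\le1/10$,

$$\frac\gamma{1-\gamma}\le\frac{(1+\theta)^2}{1-3.21\,\theta}\,\eta\le(1+8\theta)\eta.$$

The theorem follows from $\|m^k-m^*\|\le d_k/\sqrt\alpha$ and $Z\le\sqrt{2J^*}$. $\square$

## Appendix C. Details of the query bounds

We use that $\Phi(\delta)$ is nondecreasing and $\Phi(\delta)/\delta$ is nonincreasing. The two geometric estimates below are the known polytope bounds cited earlier. We include their proofs to fix the constants.

*Proof of Theorem 3, upper bound.* Let $n$ be the largest index with $\epsilon\Lambda_n\le a_n$, or $n=0$ if there is none. Then $n\le N$ and $a_{n+1}\le\delta_N$. If $n\ge1$, then also $\epsilon\Lambda_n\le\delta_N$.

For $n\ge1$, we construct at most $N$ unit vectors $x_i\in M_n$ such that

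$$\|y\|\le5\Lambda_n\max_i|(y,x_i)|\qquad\text{for all }y\in M_n. \tag{13}$$

If $N<5n$, the basis vectors work, because $\sqrt n\le\sqrt{\log20}\,\Lambda_n$.

Otherwise put $\ell=\lfloor\log_5(N/n)\rfloor\ge1$, and split $M_n$ into $\lceil n/\ell\rceil$ orthogonal blocks of dimension at most $\ell$. By the usual volume bound, the unit sphere of each block has a $1/2$-net with at most $5^\ell$ points. Together these nets have at most $n5^\ell\le N$ points, and they satisfy

$$\|y\|^2\le4\lceil n/\ell\rceil\max_i|(y,x_i)|^2.$$

Since $\log(4N/n)\le5\ell$, we have $\lceil n/\ell\rceil\le5\Lambda_n^2$. This proves (13).

Query the points $x_i$, and choose a linear $A:M_n\to U$ with $\|Ax_i-S_h(x_i)\|\le\epsilon$ for all $i$. This convex problem is feasible, since $S|_{M_n}$ solves it. Apply (13) to $y=(A-S|_{M_n})^\dagger q$ with $\|q\|=1$. It gives $\|A-S|_{M_n}\|\le10\epsilon\Lambda_n$.

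Put $B=A\Pi_n$, or $B=0$ if $n=0$. Then $\|B-S\|\le11\delta_N$. By Theorem 1(c), the output $m_B$ has error at most

$$2\Phi(11\delta_N/2)\|u_d\|\le11\Phi(\delta_N)\|u_d\|.\qquad\square$$

*Proof of Theorem 3, lower bounds.* Assume $u_d\ne0$ and fix $n$. Run a deterministic rule on the zero surrogate. Let $m_1,\dots,m_N$ be its queries and $c$ its output. Put $\rho(m)=\max\{1,\|m\|\}$ and $x_i=\Pi_nm_i/\rho(m_i)$, so that $\|x_i\|\le1$.

Set $s=\min\{a_n,\epsilon\Lambda_n/7,\sqrt\alpha\}$. We claim that some unit vector $v\in M_n$ satisfies

$$s|(v,x_i)|<\epsilon\qquad\text{for all }i. \tag{14}$$

If $n>N$, take $v$ orthogonal to all $x_i$.

If $n\le N$, let $G$ be a standard Gaussian vector in $M_n$, and let $t=\sqrt{2\log(4N/n)}$. The inequality of Šidák (1967) states that centred jointly Gaussian variables $X_i$ satisfy $\mathbb P(|X_i|\le t\ \forall i)\ge\prod_i\mathbb P(|X_i|\le t)$. Hence

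$$\mathbb P\big(|(G,x_i)|\le t\ \forall i\big)\ge\big(1-2e^{-t^2/2}\big)^N=\Big(1-\frac n{2N}\Big)^N\ge2^{-n}.$$

On the other hand, Markov's inequality gives

$$\mathbb P(\|G\|\le\sqrt n/4)\le e^{n/2}\,\mathbb Ee^{-8\|G\|^2}=(e/17)^{n/2}<2^{-n}.$$

So some realization $v=G/\|G\|$ has $|(v,x_i)|\le\min\{1,4t/\sqrt n\}$ for all $i$. Then $\Lambda_n|(v,x_i)|\le1+\sqrt{32}<7$, which proves (14).

The operators $A_{s,\pm v}$ of (9) belong to $\mathcal S_a$, because $v\in M_n$ and $s\le a_n$. Define

$$S_h^v(m)=\Big[\big(s(v,m)-\epsilon\rho(m)\big)_+-\big(-s(v,m)-\epsilon\rho(m)\big)_+\Big]f.$$

This map is Lipschitz and satisfies (H) for $A_{s,v}$. By (14), both $S_h^v$ and $S_h^{-v}$ vanish in a neighbourhood of every $m_i$. By induction on the queries, the rule returns $c$ for both. By (10), its error on one of them is at least

$$\frac{s\|u_d\|}{\alpha+s^2}\ge\tfrac17\Phi\big(\min\{a_n,\epsilon\Lambda_n\}\big)\|u_d\|.$$

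Taking the supremum over $n$ proves the deterministic bound.

For a randomized rule, define $s$ with $\Lambda_n'$ in place of $\Lambda_n$. Draw $v$ uniformly from the unit sphere of $M_n$, and use the pair $(A_{s,v},S_h^v)$. Condition on the random seed of the rule, and define $x_i$ and $c$ from the zero surrogate as before. The spherical tail bound $\mathbb P(|(v,x_i)|\ge t)\le2e^{-nt^2/2}$ shows that the event

$$\max_i|(v,x_i)|\le\sqrt{2\log(4N)/n}$$

has probability at least $1/2$. On this event $\Lambda_n'|(v,x_i)|\le1+\sqrt2$, so (14) holds and the output is $c$. The event is invariant under $v\mapsto-v$, so (10) applies conditionally on it. Averaging over the seed and taking the supremum over $n$ gives $\frac1{14}\Phi(\delta_N')\|u_d\|$. $\square$

*Proof of Corollary 2.* Changing $c$ changes $\delta_N$ and $\delta_N'$ by bounded factors, so let $c=1$. Put $n_0=(\epsilon^{-2}\log N)^{1/(2\beta+1)}$. Then

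$$1\le n_0\le\sqrt N\log N\le N,\qquad\epsilon\sqrt{n_0/\log N}=n_0^{-\beta}.$$

For $n\le n_0$, we have $\log(4N/n)\ge\frac14\log N$, and so $\epsilon\Lambda_n\le\epsilon+2n_0^{-\beta}$. For $n\ge n_0$, we have $a_n\le n_0^{-\beta}$. Hence $\delta_N\le\epsilon+2n_0^{-\beta}$. The choices $n=1$ and $n=\lceil n_0\rceil$ give $\delta_N'\ge\max\{\epsilon,(2n_0)^{-\beta}\}$. $\square$

## Appendix D. Details of the examples

### D.1 Poisson equation with a nonlinear surrogate

*Proof of Proposition 1.* The surrogate objective is coercive and weakly sequentially lower semicontinuous, so it has a minimizer. At a stationary point $m$, put

$$m_i=(m,\varphi_i),\qquad y=\omega m_j,\qquad r=D-\sigma_1m_1-\epsilon\tanh y.$$

Stationarity in the directions $\varphi_1$ and $\varphi_j$ reads

$$\alpha m_1=\sigma_1r,\qquad(\alpha+\sigma_j^2)m_j=r\epsilon\omega/\cosh^2y.$$

The first equation gives

$$r=\frac{\alpha(D-\epsilon\tanh y)}{\alpha+\sigma_1^2}\ge\frac{\alpha D}{2(\alpha+\sigma_1^2)}.$$

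The second then gives $y\cosh^2y\ge r\epsilon\omega^2/(2\alpha)\ge1$, so $y>1/2$. Since $m^*$ is a multiple of $\varphi_1$, we conclude that $\|m-m^*\|\ge m_j>1/(2\omega)$. $\square$

### D.2 Poisson equation with an arbitrary target

*Proof of Proposition 2.* Assume $u_d\ne0$. Write $z_S=(x,p)$, $Z=\|z_S\|=\sqrt{2J^*}$, $\eta=\epsilon/\sqrt\alpha$ and $t_j=\sigma_j/\sqrt\alpha$. Let

$$W=\sup_j\frac{\|p-t_jx\|}{1+t_j^2}.$$

Since $t_j\to0$, we have $\|p\|\le W$. On the square, the numbers $4^{-i}\sigma_1$ with $i\ge0$ are eigenvalues of $S$. As $t_1\ge1$, some $t_j$ lies in $[1/2,2]$. This index gives

$$\|x\|\le(2+t_j^2)W/t_j\le4.5\,W.$$

Thus $Z<5W$, and we can fix an index $j$ for which $y=p-t_jx$ satisfies $\|y\|\ge(1+t_j^2)Z/5$.

On $\operatorname{span}(y,\varphi_j)$, let $E$ be $\epsilon$ times a self-adjoint isometry that sends $y/\|y\|$ to $\varphi_j$. Let $E$ vanish on the orthogonal complement. Write $z_{S+E}=(x',p')$.

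For $R=0$, (5) says that $(I+K_A)z_A=(0,u_d)$. Hence

$$(I+K_S)(z_{S+E}-z_S)=-K_Ez_{S+E}.$$

Taking the inner product with $(\varphi_j,t_j\varphi_j)$ gives

$$(1+t_j^2)(x'-x,\varphi_j)=\alpha^{-1/2}\big(E(p'-t_jx'),\varphi_j\big).$$

By (7), $\|p'-t_jx'-y\|\le\sqrt{1+t_j^2}\,\eta Z$. Therefore

$$\sqrt\alpha\,\|m_{S+E}-m^*\|\ge(x'-x,\varphi_j)\ge\frac{\eta Z}5-\eta^2Z\ge\frac{\eta Z}{10}.\qquad\square$$
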